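# Faint objects of arbitrary shape and large clusters in subcritical site percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The percolation algorithm of Langovoy and Wittich reports an object when the thresholded picture contains a large black cluster. Pure noise is site percolation with a parameter $0<p<p_c$, and a given pixel lies in a cluster of at least $n$ pixels with probability $e^{-\zeta n+o(n)}$. We prove that, in the plane and for large $n$, raising the parameter by any $\varepsilon>0$ on any connected set of at least $n$ pixels lowers this exponent by at least $c\varepsilon^\beta$ at every pixel of the set. The constants depend on $p$ but not on the shape. In dimension $d\ge3$ the same holds for connected objects that are uniformly at least $(d-1)$-dimensional. The proof rests on a theorem about noise alone: for all $d\ge2$ and $0<p<p_c$, a cluster conditioned to have $n$ sites has diameter at most $n^{1-\delta}$ with probability tending to one, where $\delta=\delta(d,p)>0$.

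**Keywords:** image analysis, percolation, cluster size, sub-ballisticity, pinning.

## 1. Introduction

This paper studies how the large black clusters of a noisy picture respond to an object that is faint, thin and irregular.

Langovoy and Wittich (2011) threshold the picture and raise an alarm when they find a black cluster of $\varphi$ pixels. They aim to dispense with assumptions on shape, and their examples include roads, nerves and cracks in pipes. Their theorem, however, requires the object to contain a solid square of side $\varphi$ on which black pixels are supercritical. Arias-Castro and Grimmett (2013) analyse the same test for paths. Their sufficient condition uses only black runs inside the path, and needs a contrast above a positive constant.

We show that neither thickness nor a minimal contrast is needed to change the exponential rate of the cluster size. In the plane, at every subcritical threshold and every positive contrast, each sufficiently large connected object lowers this rate. The gain is uniform over all shapes.

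The closest result of this type is due to Friedli, Ioffe and Velenik (2013). They prove that in dimensions two and three an arbitrarily weak straight line of defects lowers the decay rate of connection probabilities along that line. They use a random walk description of a cluster conditioned to join two distant points. No such description is available under conditioning on volume. The cluster is then expected to be a branched polymer, with planar diameter about $n^{0.64}$ (see Hsu, Nadler and Grassberger, 2005). For uniform lattice polymers and a flat penetrable surface, Madras (2017) reduced the corresponding adsorption problem to showing that enough polymers have diameter below $n/\log^2 n$.

We therefore first bound the diameter of a large cluster. We obtain a power saving in every dimension $d\ge2$ and throughout the subcritical phase, with an exponent depending on $d$ and $p$. We know of no earlier sublinear bound covering this range. For self-avoiding walk, sub-ballisticity is due to Duminil-Copin and Hammond (2013), and a quantitative form is given by Arikök, Panagiotis, Pischke and Powell (2026). Our method differs from theirs.

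The idea is to cut a long cluster in two at many places, and to show that the place of the cut can almost be recognised from either half. Long clusters would then produce more clusters than an inequality of Madras (1995) allows. The main obstacle is that percolation weights are self-attracting, because the two halves share white boundary sites. We separate the halves by placing them in independent configurations, and we keep the resulting extra growth invisible on a coarse grid. A second construction then assembles clusters along an arbitrary object at a small cost.

Section 2 fixes the model. Section 3 gives estimates for weights of clusters, and Section 4 develops the cutting procedure. The main results, Theorems 1–3, are stated in Section 5 and proved in Section 6.

## 2. Basic framework

Pixels are sites of $\mathbb Z^d$, $d\ge2$, and the object is a set $S$ of sites. A finite screen will be needed only in Theorem 3.

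⟨**A1**⟩ We observe $Y_x=\mathbf 1_S(x)+\sigma\xi_x$, where the $\xi_x$ are independent and identically distributed.

⟨**A2**⟩ A site is black if $Y_x\ge\theta$, and white otherwise. The numbers $p=P(\sigma\xi_x\ge\theta)$ and $p'=P(1+\sigma\xi_x\ge\theta)$ satisfy $0<p<p_c$ and $p'>p$.

Here $p_c$ is the critical probability of site percolation on $\mathbb Z^d$. We call $\varepsilon=p'-p$ the *contrast*. We do not assume $p'>p_c$. The law of the thresholded picture is $P_S$, and $P=P_\emptyset$. The black cluster of $x$ is $\mathcal C(x)$, and $\mathcal C=\mathcal C(0)$.

An *animal* is a finite nonempty set that is connected by nearest-neighbour steps. A *shape* is an animal up to translation. For a finite set $X$, let $\partial X$ be the set of sites outside $X$ adjacent to $X$. Its *span* $\operatorname{sp}X$ is the largest number of values that one coordinate takes on $X$. For an animal this is the diameter plus one. Distances are in the maximum norm unless stated otherwise, and $\Lambda_r(x)=x+[-r,r]^d$.

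Positive constants $c,C$ may change from line to line. They depend on $d$ and $p$, and on other fixed parameters where indicated.

We use three standard facts (see Grimmett, 1999).

- *Harris inequality.* Decreasing events are positively correlated.
- *BK inequality* (van den Berg and Kesten, 1985). The probability that finitely many increasing events, each depending on finitely many sites, occur on disjoint sets of sites is at most the product of their probabilities.
- *Exponential decay.* The limit
$$\zeta=-\lim_{n\to\infty}n^{-1}\log P(|\mathcal C|=n)$$
exists (Kunz and Souillard, 1978) and lies in $(0,\infty)$ (Aizenman and Newman, 1984; Menshikov, 1986; Aizenman and Barsky, 1987).

## 3. Weights of clusters

For a finite set $X$ put
$$w(X)=p^{|X|}(1-p)^{|\partial X|},\qquad W(X)=e^{\zeta|X|}w(X).$$
An animal $T$ is a cluster with probability $w(T)$. The word *weight* always refers to $W$. For disjoint $X,Y$ we have
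$$W(X\cup Y)\ge W(X)W(Y).\tag{1}$$
In particular, adding a site multiplies the weight by at least $b=\min\{1,W(\{0\})\}$.

Let $u_n$ be the total weight of shapes with $n$ sites, and let $u_0=1$. Then $P(|\mathcal C|=n)=nu_ne^{-\zeta n}$ for $n\ge1$, so $u_n^{1/n}\to1$.

To *concatenate* two animals, put the lexicographically first site of the second at the last site of the first plus $e_1$. For given sizes this is injective, so $u_{m+n}\ge u_mu_n$.

The next lemma is the sliding argument of Madras (1995).

**Lemma 1.** *We have $u_n\le Cn^{-1/2}$, and hence $P(|\mathcal C|\ge n)\le C\sqrt n\,e^{-\zeta n}$.*

*Proof.* Let $A,B$ be shapes with $n$ sites. A site is determined by its projections along $e_1$ and $e_2$, so at least $\sqrt n$ lines in one of these directions meet $A$. Put a fixed site of $B$ far away on such a line. Slide $B$ towards $A$ until their graph distance is two, and add a common neighbour.

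The added site is the only one whose removal leaves two components of size $n$. Each resulting shape thus arises at most twice, and $u_{2n+1}\ge\frac b2\sqrt n\,u_n^2$. Hence $v_n=\frac b2\sqrt n\,u_n$ satisfies $v_{2n+1}\ge v_n^2$. If some $v_n$ exceeded one, iteration would contradict $u_n^{1/n}\to1$. ∎

Bounds of the form (2) below were proved for trees by Janse van Rensburg (1992) and for polyominoes by Bui (2022).

**Lemma 2.** *Let $\rho$ denote either size or span. For every integer $D\ge1$, the shapes with $D\le\rho\le3dD$ have total weight at least $cD^{-3d}$. Moreover,*
$$u_n\ge\exp(-C\log^2 2n).\tag{2}$$

*Proof.* Call the total weight $Z$, and put $V=(2dD)^d$. Both choices of $\rho$ are monotone and subadditive under unions.

Take an animal of size $n$ containing $0$, with a spanning tree rooted at $0$. Repeatedly remove a minimal subtree of descendants with $\rho\ge D$. Each removed piece has $\rho\le2dD$, and so has at most $V$ sites. Fewer than $V$ sites remain at the end, so there are $q\ge n/V-1$ pieces.

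Record the rooted tree formed by the pieces, the position of each piece's root relative to its parent's root, and the sizes of the pieces. There are at most $(4(4dD+1)^dV)^q$ records.

Suppose a given site lies in a black animal of size $k\le V$ with $D\le\rho\le2dD$. Its cluster either has $D\le\rho\le3dD$ and size between $k$ and $k+D$, or has more than $k+D$ sites. By Lemma 1 this has probability at most $CVe^{-\zeta k}(Z+e^{-\zeta D})$. The BK inequality gives
$$P(|\mathcal C|=n)\le e^{-\zeta(n-V)}\sum_{q\ge n/V-1}\bigl[CD^{3d}(Z+e^{-\zeta D})\bigr]^q.$$
By the definition of $\zeta$, the bracket is at least one. This proves the first claim for large $D$. For bounded $D$ it is enough that $Z>0$.

For $n\ge3d$, apply the claim to size with $D=\lfloor n/(3d)\rfloor$. It gives $k\in[n/(6d),n]$ with $u_k\ge cn^{-3d-1}$. Now use $u_n\ge u_ku_{n-k}$ and repeat $O(\log n)$ times. ∎

## 4. Cuts and tips of clusters

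Order the edges of $\mathbb Z^d$ lexicographically by their midpoints. Every animal then has a unique minimal spanning tree, and this tree commutes with translations.

**Definition 1.** A *cut* of an animal $T$ is an oriented edge $(x,y)$ of its minimal spanning tree. Deleting it splits $T$ into animals $A\ni x$ and $B\ni y$.

We now place the two halves in independent configurations $\omega^1,\omega^2$, each with law $P$. Fix a neighbour $y$ of $0$. Let $\mathcal C^1$ be the cluster of $0$ in $\omega^1$, and $\mathcal C^2$ the cluster of $y$ in $\omega^2$.

Read $0$ in $\omega^1$ and $y$ in $\omega^2$. If both are black, grow two sets from $\{0\}$ and $\{y\}$ as follows. Take the smallest edge from either set to a site that has not been read in either configuration. If the edge starts in the $i$-th set, read that site in $\omega^i$, and add it to the $i$-th set if it is black.

For an animal $T$ with cut $(0,y)$, let $E_T$ be the event that the procedure stops with union $T$. These events are disjoint. On $E_T$ the whole run is determined by $T$. It is Prim's algorithm started from the edge $0y$, so the final sets are $A$ and $B$. The sets $R^1,R^2$ of sites read in $\omega^1,\omega^2$ partition $T\cup\partial T$. The event $E_T$ prescribes exactly the values read, so $P(E_T)=w(T)$.

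Put
$$\Gamma^1=\partial A\setminus R^1,\qquad \Gamma^2=\partial B\setminus R^2,\qquad g=|\Gamma^1|+|\Gamma^2|.$$
Given $E_T$, the values of $\omega^i$ outside $R^i$ are still independent with parameter $p$. Requiring each $\Gamma^i$ to be white in $\omega^i$ turns $E_T$ into the event $\{\mathcal C^1=A,\ \mathcal C^2=B\}$. Therefore
$$W(T)=(1-p)^{-g}\,W(A)W(B).\tag{3}$$

**Lemma 3.** *For every $Q$ there is a constant $M$, and for every integer $R\ge1$ a further constant $M_R$, such that the following holds for large $n$. Apart from shapes of total weight at most $n^{-Q}$, every cut of every shape with at most $n$ sites satisfies:*

1. *$g\le M\log n$;*
2. *at most $M_R\log n$ sites of $B$ are within graph distance $R$ of $A$.*

*Proof.* Put $\lambda=\zeta-1/n$. Lemma 1 gives $\mathbb Ee^{\lambda|\mathcal C|}\le Cn^{3/2}$. On $E_T$, each site of $\Gamma^i$ that is black in $\omega^i$ is an additional site of $\mathcal C^i$. Summing over animals with cut $(0,y)$, we get
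$$\sum_T w(T)e^{\lambda|T|}(1-p+pe^\lambda)^g\le \mathbb Ee^{\lambda(|\mathcal C^1|+|\mathcal C^2|)}\le Cn^3.$$
Thus $\sum_{|T|\le n}W(T)e^{cg}\le Cn^3$. For large $M$, the shapes violating item 1 have weight at most $n^{-Q}/2$.

For the remaining cuts, (3) gives $W(T)\le n^CW(A)W(B)$. Fix $B\ni y$ with $|B|\le n$. Let $\mathcal A$ be the family of animals $A\ni0$, disjoint from $B$ and of size at most $n$, that come within graph distance $R$ of $m$ sites of $B$ whose mutual graph distances exceed $2R$.

For each $A\in\mathcal A$ fix shortest paths to $A$ from $m$ such sites. Keep each path from its last site in $B$ onwards, without its endpoint in $A$. This gives $m$ disjoint paths, each with at most $R$ sites and exactly one site in $B$.

Adding any $j$ of these paths to $A$ gives an animal $A'$ with $W(A')\ge b^{Rj}W(A)$. The added paths start at the $j$ sites of $A'\cap B$, so a given $A'$ arises in at most $(2d+1)^{Rj}$ ways. With $a=(b/(2d+1))^R$ we obtain
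$$(1+a)^m\sum_{A\in\mathcal A}W(A)\le\sum_{A'\ni0,\ |A'|\le(R+1)n}W(A')\le C_Rn^{3/2}.$$
Multiply by $n^CW(B)$, sum over $B$ and $y$, and take $m$ to be a large multiple of $\log n$. The cuts with $A\in\mathcal A$ then have weight at most $n^{-Q}/2$. Finally, any $(4R+1)^dm$ sites include $m$ sites at mutual graph distances above $2R$. ∎

The rest of this section is deterministic. It shows how to recognise the place of a cut. The underlying principle is that a connected set of dimension close to one has a single strand on most scales. It is familiar from Bishop and Jones (1997) and Aizenman and Burchard (1999).

Let $K$ be a multiple of $1000$ exceeding a suitable absolute constant, and let $J\ge1$. Fix an *offset* $o$ modulo $K^J$. For $0\le j\le J$, the *$j$-slabs* are the sets
$$\{x:\ o+iK^j\le x_1<o+(i+1)K^j\},\qquad i\in\mathbb Z.$$
Left and right refer to the first coordinate. For a finite set $X$ and $x\in X$, let $X_j(x)$ be the component of $x$ in the intersection of $X$ with the $j$-slab containing $x$.

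**Definition 2.** A site $x\in X$ is a *right end at level $j$*, where $1\le j\le J$, if at most $K^{-0.9}|X_j(x)|$ sites of $X_j(x)$ lie in the $(j-1)$-slab of $x$ or to its right. Left ends are defined symmetrically. The site is an *$o$-tip* of $X$ if it is a right end on at least $0.95J$ levels, or a left end on at least $0.95J$ levels.

**Lemma 4.** *A finite set $X$ has at most $2|X|K^{-0.85J}$ $o$-tips.*

*Proof.* Choose $x$ uniformly in $X$ and reveal $X_J(x),X_{J-1}(x),\dots$ in turn. Given $X_j(x)$, the site $x$ is uniform in that set, so it is a right end at level $j$ with probability at most $K^{-0.9}$. Whether this happens is determined by $X_{j-1}(x)$.

Thus $x$ is a right end on a given set of at least $0.95J$ levels with probability at most $K^{-0.855J}$. There are at most $2^J\le K^{0.005J}$ sets of levels. Left ends are treated in the same way. ∎

A *crossing* of a slab is a path inside it from its leftmost to its rightmost hyperplane. A crossing of a $j$-slab contains crossings of its $K$ subslabs, in order from left to right. To fix them, end each at the first visit to the right hyperplane of the subslab, and start it at the last visit up to that time to the left hyperplane.

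Starting from a crossing of a $J$-slab and repeating this choice down to level $0$, we obtain $K^J$ sites. We call them the *marks* of the crossing.

For finite sets $X,Y$, write $I(X,Y)=X\cap(Y\cup\partial Y)$.

**Lemma 5.** *There is $\tau=\tau(K)>0$ with the following property. Let $\gamma$ be a self-avoiding crossing of a $J$-slab, and let $G\supset\gamma$ satisfy $|G|\le e^{\tau J}K^J$. Then at least $9/10$ of the marks $x$ are $o$-tips of both $X$ and $Y$ whenever:*

- *$G=X\cup Y$;*
- *$X$ contains $\gamma$ up to and including $x$, and $Y$ contains $\gamma$ from $x$ onwards;*
- *$|I(X,Y)|\le JK^{0.05}/100$.*

*Proof.* Choose a mark $x$ uniformly. At level $j$, put $m=|G_j(x)|$. Let $U_1,\dots,U_K$ be the components of $G$ within the $K$ subslabs that contain the chosen subcrossings. They are disjoint subsets of $G_j(x)$. Given the $j$-slab of $x$, the index $i_j$ with $G_{j-1}(x)=U_{i_j}$ is uniform.

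By the arithmetic–geometric mean inequality,
$$\Phi_j=\log\frac mK-\frac1K\sum_{i=1}^K\log|U_i|\ge0.$$
The expectations telescope, giving
$$\sum_{j=1}^J\mathbb E\Phi_j\le\log|G|-J\log K\le\tau J.$$

Call level $j$ *balanced* if $|U_i|\ge(1-1/K)m/K$ for all $i$. The equality case of the same inequality and compactness give $\Phi_j\ge c(K)>0$ at every unbalanced level. Take $\tau=c(K)/1000$.

Call level $j$ *central* if $K/1000<i_j\le999K/1000$. The expected number of levels that are unbalanced or not central is at most $0.003J$. So, for at least $9/10$ of the marks, at least $0.97J$ levels are balanced and central.

Fix such a mark and sets $X,Y$ as in the statement. At level $j$, call an index $i\ne i_j$ *clean* if $U_i$ misses $I(X,Y)$, and *dirty* otherwise. The subslabs not containing $x$ are disjoint across all levels. Hence at most $J/100$ levels have more than $K^{0.05}$ dirty indices. Consider any of the remaining balanced and central levels. There are at least $0.96J$ of them.

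A clean $U_i$ is connected, so it lies in $X\setminus Y$ or in $Y\setminus X$. If $i<i_j$, it lies in $X$ and is joined to $x$ along $\gamma$ inside the $j$-slab. Therefore
$$|X_j(x)|\ge\Bigl(\frac K{1000}-K^{0.05}\Bigr)\Bigl(1-\frac1K\Bigr)\frac mK\ge\frac m{2000}.$$
If $i>i_j$, a clean $U_i$ misses $X$. Thus the sites of $X_j(x)$ in or to the right of the subslab of $x$ lie outside all clean $U_i$. By balance, their number is at most
$$(K^{0.05}+2)\,m/K\le K^{-0.9}m/2000.$$
So $x$ is a right end of $X$ at this level. The same argument shows that it is a left end of $Y$. ∎

## 5. Object detection

Our first theorem describes large clusters of pure noise.

**Theorem 1.** *Let $d\ge2$ and $0<p<p_c$. There are $\alpha>1$ and $c,C>0$, depending on $d$ and $p$, such that for all $1\le r\le n$,*
$$P\bigl(\operatorname{sp}\mathcal C\ge r\ \big|\ |\mathcal C|=n\bigr)\le\exp\bigl(C\log^2 2n-cn(r/n)^\alpha\bigr).$$
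*In particular, for large $n$, the span is less than $n^{1-1/(2\alpha)}$ with conditional probability at least $1-e^{-c\sqrt n/2}$.*

For the second theorem we make two assumptions on the object, with a fixed $\kappa>0$.

⟨**D1**⟩ The object $S$ has at least $n$ sites and is connected. Diagonal steps are allowed here.

⟨**D2**⟩ $|S\cap\Lambda_r(y)|\ge\kappa r^{d-1}$ for all $y\in S$ and all integers $1\le r\le n^{1/d}/2$.

In the plane, ⟨D1⟩ implies ⟨D2⟩ with $\kappa=1$. Indeed, $\Lambda_{r-1}(y)$ has fewer than $n$ sites, so a path in $S$ from $y$ must leave it. In three dimensions, ⟨D2⟩ admits membranes one voxel thick, but excludes straight lines.

**Theorem 2.** *Let $d\ge2$, $0<p<p_c$ and $\kappa>0$. There are $\beta=\beta(d,p)$ and $c=c(d,p,\kappa)>0$ such that, for every contrast $\varepsilon>0$, every $n\ge n_0(d,p,\kappa,\varepsilon)$, every $S$ satisfying ⟨D1⟩ and ⟨D2⟩, and every $x\in S$,*
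$$P_S\bigl(|\mathcal C(x)|\ge n\bigr)\ge\exp\bigl(-(\zeta-c\varepsilon^\beta)n\bigr).$$
*For $d=2$ this holds for every connected object with at least $n$ pixels.*

We now return to a finite screen. An *alarm* is the event that the screen contains a black cluster with at least $\varphi$ pixels. This is the decision rule of Algorithm 1 in Langovoy and Wittich (2011).

**Theorem 3.** *Let $d=2$ and fix $p,p'$ as in ⟨A2⟩. There are $\eta,\eta'>0$, depending only on $p,p'$, such that the following hold as $N\to\infty$. In items 1 and 2 the screen is $N\times N$, with $\varphi\le N/4$ and $\varphi/\log N\to\infty$.*

1. *If there is no object then, given an alarm, with probability tending to one every cluster of at least $\varphi$ pixels has span less than $\varphi^{1-1/(2\alpha)}$.*
2. *Let $S$ be connected with at least $\varphi$ pixels, one of them farther than $\varphi$ from the border. Then $P_S(\text{alarm})\ge e^{\eta\varphi}P(\text{alarm})$ for large $N$. Given an alarm, with probability tending to one every cluster of at least $\varphi$ pixels contains at least $\eta\varphi$ pixels of $S$.*
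3. *Let the screen have length $N$ and height at most $N^\eta$, and take $\varphi=\lceil\eta'\log N\rceil$. Then $P(\text{alarm})\to0$. Also $P_S(\text{alarm})\to1$, uniformly over connected objects that join the two short sides and stay farther than $\varphi$ from the long sides.*

*Remark 1.* Theorem 3 describes this particular algorithm. It does not assert consistency for faint objects on a square screen, or optimality among tests. The exponents $\alpha$ and $\beta$ obtained below are far from the expected values.

*Remark 2.* One cannot take $\beta=1$. For a horizontal segment $S$ in the plane, $P_S(\mathcal C(x)=T)\le e^{\varepsilon\operatorname{sp}(T)/p}w(T)$. Theorem 1 then shows that, for small $\varepsilon$, the rate falls by at most $C\varepsilon^{\alpha/(\alpha-1)}$.

*Remark 3.* Theorem 5 below also covers disconnected objects, such as dashed curves with gaps much longer than the dashes.

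## 6. Proofs

### Part I. Long clusters have small weight

Let $F(n,\ell)$ be the total weight of shapes with at most $n$ sites and span at least $\ell$. Lemma 1 gives
$$F(n,\ell)\le C\sqrt n.\tag{4}$$

**Theorem 4.** *For every integer $Q\ge1$ there is $\delta>0$ such that $F(n,n^{1-\delta})\le n^{-Q}$ for all large $n$.*

*Proof.* Constants in this proof may depend on $Q$.

**Step 1. Choice of constants.** Take $M$ from Lemma 3, applied with $Q+1$. Choose an integer $t\ge1$, and then an integer $L\ge10$, so that
$$P(|\mathcal C|\le t)^M\ge e^{-0.005},\qquad(1-p)^{20dtM/L}\ge e^{-0.005}.\tag{5}$$
A *grid* is one of the $L^d$ translates of the partition of $\mathbb Z^d$ into boxes of side $L$. Given a grid, let $\widehat X$ be the union of the boxes meeting $X$.

Call a shape with at most $n$ sites *regular* if all its cuts satisfy the conclusions of Lemma 3 with $R=2dL$. Each site of $I(\widehat A,\widehat B)$ is within graph distance $dL$ of both $A$ and $B$. So there is a constant $M'$ such that, for every cut of a regular shape and every grid,
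$$|I(\widehat A,\widehat B)|\le M'\log n.$$
Choose $K$ as in Section 4 with $K^{0.05}\ge200M'\log K$. Finally put
$$2\delta=\min\{0.001,\ \tau(K)/(4\log K)\}.$$

We shall prove that, for large $n$ and $n^{1-2\delta}\le\ell\le n$,
$$F(n,\ell)\le dn^{-Q-1}+n^{-0.1}F(L^dn,\ell/4).\tag{6}$$

Let $J$ be the largest integer with $K^J\le\ell/8$. For large $n$ we have $J\ge\log n/(2\log K)$, and consequently
$$K^J\ge cn^{0.999},\qquad L^dn\le e^{\tau J}K^J,\qquad M'\log n\le JK^{0.05}/100.\tag{7}$$

Call a site a *tip* of $X$ if it is an $o$-tip for at least a fraction $n^{-0.01}$ of the offsets. This notion commutes with translations. By Lemma 4, a set with at most $L^dn$ sites has at most
$$2L^dn^{1.01}K^{-0.85J}\le Cn^{0.161}\tag{8}$$
tips.

**Step 2. A long cluster has many useful cuts.** Call a site $v$ *deep* if $\Lambda_t(v)$ lies in one box of the grid, and *shallow* otherwise. A given site is shallow for at most a fraction $2dt/L$ of the grids.

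A cut $(x,y)$ of a regular animal is *useful* for a grid if:

- $x$ is a tip of both $\widehat A$ and $\widehat B$;
- $A$ and $B$ have span at least $\ell/4$;
- $\Gamma^1$ and $\Gamma^2$ together contain at most $20dtg/L$ shallow sites.

Let $T$ be regular, and suppose that its first coordinate takes at least $\ell$ values. We claim that, for some grid, $T$ has at least $K^J/4$ useful cuts.

Translate $T$ so that its smallest first coordinate is $0$. Let $\gamma$ be the path in its minimal spanning tree from a leftmost site to a rightmost site. For each offset, fix a $J$-slab inside $\{\ell/4\le x_1\le3\ell/4-1\}$ and a crossing of it contained in $\gamma$.

Choose the offset uniformly, and then a mark $x$ uniformly. Independently choose a uniform grid. Let $y$ be the successor of $x$ on $\gamma$. Both halves of the cut $(x,y)$ have span at least $\ell/4$. Each of the following statements fails with probability at most $1/10$:

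1. the conclusion of Lemma 5 holds for $x$, with $G=\widehat T$;
2. $x$ and $y$ lie in the same box, so that $x\in\widehat B$;
3. the bound on shallow sites holds.

For the last two we use the independence of the mark and the grid, and for the third also Markov's inequality. When all three hold, (7) and Lemma 5 show that $x$ is an $o$-tip of $\widehat A$ and $\widehat B$.

Fix a grid for which all three hold with conditional probability at least $1/2$. For $x\in\gamma$, let $f(x)$ be the fraction of offsets for which $x$ is a mark satisfying them. Then $\sum_xf(x)\ge K^J/2$. The sites with $f(x)<n^{-0.01}$ contribute at most $n^{0.99}\le K^J/4$. Each of the others gives a useful cut, which proves the claim.

**Step 3. Separating the halves.** Fix a grid and a neighbour $y$ of $0$. Let $T$ be a regular animal for which $(0,y)$ is a useful cut. Define $H_T$ by the following requirements, for $i=1,2$:

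- every shallow site of $\Gamma^i$ is white in $\omega^i$;
- for every deep site of $\Gamma^i$, its black cluster in the restriction of $\omega^i$ to $\mathbb Z^d\setminus R^i$ has at most $t$ sites.

These are decreasing events in variables not prescribed by $E_T$. The Harris inequality and (5) give
$$P(H_T\mid E_T)\ge n^{-0.01}.$$

On $E_T$, a black path in $\omega^1$ that leaves $A$ for the last time enters $\Gamma^1$ and then avoids $R^1$. On $H_T$ it must enter at a deep site and remain in that site's box. This box meets $A$. The same argument applies to $B$, so on $E_T\cap H_T$,
$$A\subset\mathcal C^1,\qquad\widehat{\mathcal C^1}=\widehat A,\qquad B\subset\mathcal C^2,\qquad\widehat{\mathcal C^2}=\widehat B.$$

Let $\mathcal X$ be the family of animals $X$ such that $|\widehat X|\le L^dn$, $\operatorname{sp}X\ge\ell/4$, and $0$ is a tip of $\widehat X$. We have shown that
$$W(T)\le n^{0.01}\,\mathbb E\bigl[e^{\zeta(|\mathcal C^1|+|\mathcal C^2|)};\ E_T,\ \mathcal C^1\in\mathcal X,\ \mathcal C^2\in\mathcal X\bigr].$$
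The events $E_T$ are disjoint and the two clusters are independent. Summing over all such $T$ gives
$$\sum_TW(T)\le n^{0.01}\Bigl(\sum_{X\in\mathcal X}W(X)\Bigr)^2.$$

Group the translates of a given shape by their residue modulo $L$. By (8), at most $CL^dn^{0.161}\le n^{0.17}$ of them belong to $\mathcal X$. Therefore
$$\sum_TW(T)\le n^{0.35}F(L^dn,\ell/4)^2.\tag{9}$$

**Step 4. The recursion.** By symmetry, $F(n,\ell)$ is at most $d$ times the weight of the shapes with at most $n$ sites whose first coordinate takes at least $\ell$ values. The irregular ones have weight at most $n^{-Q-1}$.

Sum (9) over the $2d$ neighbours $y$ and the $L^d$ grids. By Step 2, each of the regular ones is counted at least $K^J/4$ times. Hence
$$F(n,\ell)\le dn^{-Q-1}+Cn^{0.35-0.999}F(L^dn,\ell/4)^2.$$
Bounding one factor $F$ by (4) proves (6).

Start from $\ell=n^{1-\delta}$ and apply (6) a total of $10(Q+1)$ times. Its hypothesis remains valid at each step when $n$ is large. A final use of (4) gives $F(n,n^{1-\delta})\le Cn^{-Q-1/2}$. ∎

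From now on, $\delta$ is the constant of Theorem 4 for $Q=3d+1$. Since $(1+\delta)(1-\delta)\le1$, for all large integers $h$ we have
$$F(m,h)\le m^{-3d-1},\qquad m=\lfloor h^{1+\delta}\rfloor.\tag{10}$$

### Part II. Proof of Theorem 1

For a large integer $h$, put $s=h^{1+\delta/2}$ and
$$\psi(k)=(2k+1)^de^{\zeta k}P(|\mathcal C|\ge k,\ \operatorname{sp}\mathcal C\ge h).$$
Let $u_j(h)$ be the weight of shapes with $j$ sites and span at least $h$. Expanding the probability according to the cluster size $j\ge k$, and summing first over $k$, gives
$$\sum_k\psi(k)e^{-k/s}\le C\sum_jj^{d+1}u_j(h)e^{-j/s}.$$
The terms with $j\le h^{1+\delta}$ have sum tending to zero, by (10). So do the remaining terms, by Lemma 1. The left side is therefore at most $e^{-2}$ for $h\ge h_0$.

Suppose that $|\mathcal C|=n$ and $\operatorname{sp}\mathcal C\ge r\ge h$, and put $q=\lfloor r/h\rfloor$. In a spanning tree of $\mathcal C$, take a path realising the span. Delete the edges on which it first advances by $h,2h,\dots,(q-1)h$ in the relevant coordinate.

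This leaves $q$ disjoint black animals, each of span at least $h$, with sizes $k_1+\dots+k_q=n$. The path starts within distance $n$ of $0$. Its entry site into piece $i+1$ is within distance $k_i$ of its entry site into piece $i$. By the BK inequality,
$$P(|\mathcal C|=n,\ \operatorname{sp}\mathcal C\ge r)\le(2n+1)^de^{-\zeta n}\sum_{k_1+\dots+k_q=n}\ \prod_i\psi(k_i)\le(2n+1)^de^{-\zeta n+n/s-2q}.$$

Choose $h=\lceil h_0(2n/r)^{2/\delta}\rceil$ and $\alpha=1+2/\delta$. If $r\ge h$, then $q\ge r/(2h)\ge n/s$, and also $q\ge cn(r/n)^\alpha$. Dividing by $P(|\mathcal C|=n)$ and using (2) proves the bound. If $r<h$, then $n(r/n)^\alpha$ is bounded, and the claim holds after enlarging $C$. ∎

### Part III. Proof of Theorem 2

We prove a more general statement, in which $S$ need not be connected. Constants may now depend on $\kappa$, but not on $\varepsilon$.

**Theorem 5.** *Let $r$ be a sufficiently large integer and $q\ge1$. Let $y_0,\dots,y_q$ be sites at mutual distances at least $10dr$. Suppose that each $y_i$ with $i\ge1$ is within distance $D$ of an earlier one, and satisfies $|S\cap\Lambda_r(y_i)|\ge\kappa r^{d-1}$. Then for all $n\ge qD^{d+1}$,*
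$$P_S(|\mathcal C(y_0)|\ge n)\ge\exp\bigl(-\zeta n+q(c\varepsilon r^\delta-C\log^2D)-C\log^2n\bigr).$$

*Proof.* The passage from small span to many contacts in Step 1 follows the idea of Madras (2017). Steps 2 and 3 replace concatenation along a hyperplane.

**Step 1. Seeds.** By Lemma 2 and (10), the shapes with span at most $3dr$ and more than $r^{1+\delta}$ sites have total weight at least $cr^{-3d}$. For such a shape $T$ and $i\ge1$,
$$\sum_v|(T+v)\cap S\cap\Lambda_r(y_i)|\ge\kappa r^{d+\delta}.$$
At most $Cr^d$ terms are nonzero. So some translate lies in $\Lambda_{4dr}(y_i)$ and contains at least $cr^\delta$ sites of $S$. Fix one such translate for each shape and each $i$, and call it a *seed*.

Choose one seed for each $i\ge1$, and take $\{y_0\}$ as a further seed. The chosen seeds are disjoint and pairwise nonadjacent.

**Step 2. Joining the seeds.** Let $X$ be the current set, initially the union of the seeds. While $X$ is disconnected, choose by a fixed rule sites $a,a'$ in different components at the smallest possible Euclidean distance $\Delta$. In this step all norms are Euclidean. Every component will contain a seed, so $\Delta\le CD$ throughout.

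If $\Delta$ is below a large constant $\Delta_0$, add the missing sites of a fixed shortest path from $a$ to $a'$. We call these *junction sites*. The number of components decreases.

Otherwise put $D'=\lfloor c_1\Delta\rfloor$, for a small $c_1=c_1(d)$. Consider shapes $Y$ of span at most $3dD'$ that contain sites $z,z'$ with
$$(z'-z)\cdot(a'-a)\ge(D'-1)\Delta/\sqrt d.\tag{11}$$
Every shape of span at least $D'$ satisfies (11) after a suitable lattice symmetry. By Lemma 2, the shapes considered have total weight at least $cD^{-3d}$. For small $c_1$ their Euclidean diameters are at most $\Delta/10$.

Choose such a shape, and place $z$ at a site nearest to the midpoint of $a$ and $a'$. No site of $X$ is closer than $\Delta$ to both $a$ and $a'$, so the graph distance from $Y$ to $X$ exceeds two. Translate $Y$ by unit steps, moving $z$ towards $a$ along a fixed lattice path within bounded distance of the segment. Stop when the graph distance from $Y$ to $X$ first equals two. Add $Y$, which we call a *link*, and one common neighbour chosen by a fixed rule, which is a junction site.

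All added sites are within distance $\Delta-2$ of $a$. They therefore join the component of $a$ and no other. At the stopping time, $z$ is within bounded distance of $a+\lambda(a'-a)$ for some $\lambda\in[0,1/2]$. By (11),
$$|(1-\lambda)(a'-a)-(z'-z)|^2\le\Delta^2\Bigl(1-\frac{c_1}{2\sqrt d}+9d^3c_1^2\Bigr).$$
With $c_1$ small and $\Delta_0$ large, this gives $|z'-a'|\le(1-c)\Delta$.

Thus the number of components decreases at least once in every $C\log D$ steps. After at most $Cq\log D$ steps we have an animal $T\ni y_0$ with
$$|T|\le CqD^d\log D\le n/2,\qquad|T\cap S|\ge s:=cqr^\delta.$$

**Step 3. Counting.** A *history* is the sequence of chosen seeds and placed links. Give it the product of their weights, times $b$ for each junction site. By (1) this product is at most $W(T)$. The options at each step have total weight at least $cD^{-3d}$, so the sum over histories is at least $\exp(-Cq\log^2D)$.

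We next bound the number of histories leading to a given $T$. The junction set has at most $Cq\log D$ elements among at most $CqD^d\log D$ sites. It can be chosen in at most $\exp(Cq\log^2D)$ ways. After its removal, the components of $T$ are exactly the seeds and links.

The history can now be recovered in forward order by naming one site of each seed and each link. This site lies within distance $CD$ of $y_i$ or of the current site $a$, which is already known. There are again at most $\exp(Cq\log^2D)$ choices. The distinct animals produced thus have total weight at least $\exp(-Cq\log^2D)$.

For any integer $k\in[n/2,n]$, concatenate each $T$ with an arbitrary shape of size $k-|T|$. Each result arises at most $n$ times. By (2),
$$P\bigl(|\mathcal C(y_0)|=k,\ |\mathcal C(y_0)\cap S|\ge s\bigr)\ge\Omega e^{-\zeta k},\qquad\Omega=e^{-Cq\log^2D-C\log^2n}.\tag{12}$$

**Step 4. The gain from the object.** By monotonicity we may replace $\varepsilon$ by $\varepsilon/2$, and so assume $\varepsilon\le(1-p)/2$. Let $c_2\le(1-p)/8$ be a small constant. Apply (12) with $k=n-n'$, where $n'=\lfloor c_2\varepsilon s\rfloor$.

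Suppose first that at least half of the probability in (12) comes from clusters $T$ with $|\partial T\cap S|\ge c_2s$. We can obtain $P_S$ from $P$ by turning each white site of $S$ black with probability $\varepsilon/(1-p)$. A binomial variable reaches the integer part of its mean with probability at least $1/2$. So such a cluster gains at least $n'$ sites with probability at least $1/2$.

Otherwise, at least half comes from clusters with $|\partial T\cap S|<c_2s$. For these,
$$\frac{P_S(\mathcal C(y_0)=T)}{w(T)}=\Bigl(1+\frac\varepsilon p\Bigr)^{|T\cap S|}\Bigl(1-\frac\varepsilon{1-p}\Bigr)^{|\partial T\cap S|}\ge e^{\varepsilon s/4}.$$
Concatenate $T$ with a straight segment of $n'$ sites. This is injective, and it multiplies the $P_S$-probability by at least $\bigl(p((1-p)/2)^{2d}\bigr)^{n'}$. For small $c_2$ this factor is at least $e^{-\varepsilon s/4}$.

In both cases
$$P_S(|\mathcal C(y_0)|\ge n)\ge\tfrac14\,\Omega\,e^{-\zeta n+\zeta n'},$$
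which proves Theorem 5. ∎

To deduce Theorem 2, take $r=\lceil C_0\varepsilon^{-2/\delta}\rceil$ and $D=20dr$. For a large constant $C_0$ we have $c\varepsilon r^\delta-C\log^2D\ge1$. For large $n$, assumption ⟨D2⟩ applies at this radius.

Choose a maximal subset of $S$ that contains $x$ and has mutual distances at least $10dr$. It has at least $n/D^d$ points. Since $S$ is connected, joining points at distance at most $D$ makes it a connected graph. Put $q=\lfloor n/D^{d+1}\rfloor$, and let $y_0=x,y_1,\dots,y_q$ be the first points found by a breadth-first search. Theorem 5 gives
$$P_S(|\mathcal C(x)|\ge n)\ge\exp(-\zeta n+q-C\log^2n).$$
This proves Theorem 2 with $\beta=2(d+1)/\delta$. ∎

### Part IV. Proof of Theorem 3

Write $\pi_\varphi=P(|\mathcal C|\ge\varphi)=e^{-\zeta\varphi+o(\varphi)}$. Let $\mu=c\varepsilon^\beta$ be the gain in Theorem 2, decreased if necessary so that $\mu<\zeta$. The event $|\mathcal C(x)|\ge\varphi$ is determined inside $\Lambda_\varphi(x)$, and implies an alarm when that box lies in the screen.

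*Item 1.* The screen contains at least $cN^2/\varphi^2$ disjoint boxes of this kind, and $N^2\pi_\varphi\to0$. Hence
$$cN^2\varphi^{-2}\pi_\varphi\le P(\text{alarm})\le N^2\pi_\varphi.$$
A cluster of the screen is contained in a cluster of the whole lattice. Apply Theorem 1 to the sizes between $\varphi$ and $2\varphi$. It shows that a cluster violating item 1 exists with probability at most $N^2(e^{-c\sqrt\varphi}\pi_\varphi+\pi_{2\varphi})$. This is $o(P(\text{alarm}))$.

*Item 2.* Theorem 2 gives $P_S(\text{alarm})\ge e^{-(\zeta-\mu)\varphi}$, while $P(\text{alarm})\le e^{-\zeta\varphi+o(\varphi)}$. The object multiplies the probability of a given cluster $T$ by at most $p^{-|T\cap S|}$. So a cluster with at least $\varphi$ pixels, fewer than $\eta\varphi$ of them in $S$, exists with probability at most $N^2p^{-\eta\varphi}\pi_\varphi$. Both claims follow when $\eta\max\{1,\log(1/p)\}<\mu$.

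*Item 3.* Take $\eta'=1/(\zeta-\mu/2)$, and also require $\eta\le\mu/(2\zeta)$. Then
$$P(\text{alarm})\le N^{1+\eta-\zeta\eta'+o(1)}\to0.$$
The object contains at least $cN/\varphi$ pixels $x$ whose boxes $\Lambda_\varphi(x)$ are disjoint and lie in the screen. By Theorem 2, each box independently produces an alarm with probability at least $cN^{-(\zeta-\mu)\eta'}$. Since $(\zeta-\mu)\eta'<1$, the probability that none does tends to zero. ∎
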